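\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newtheorem*{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[]{Clustering with t-SNE takes time.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
t-SNE is usually run for about a thousand iterations, whatever the number $n$ of data points. Large data sets are accommodated by scaling the exaggeration $\alpha$ and the step size $h$ so that $\alpha h \sim n$, a rule that goes back to Linderman \& Steinerberger. We prove that no rule with $\alpha h \lesssim n$ makes a fixed number of iterations sufficient. For a sample from a smooth density on $\R^d$, with nearest-neighbor affinities and random initialization, the clusters remain completely intermingled for a number of iterations that grows like a power of $n$. This holds simultaneously for all schedules of exaggeration, step size and momentum in that range, and the proof involves no linearization. Initialization by principal components can fail in the same way. We also determine the optimal number of iterations. For clusters of condition number $\kappa \le n^{1/7}$ it is of order $\sqrt{\kappa}\log n$ in the worst case, and for two copies of a random $(q+1)$-regular graph it is $(1+o(1))\log_q n$. In both cases the optimum is attained by parameters that turn t-SNE into an accelerated spectral method.
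\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Introduction.} The t-SNE algorithm of \cite{mh} draws a picture of $n$ data points by placing $n$ particles in the plane and letting them attract and repel each other. What the user sees is the state of this system after a prescribed number of steps. It is therefore important to know how many steps are needed and how they should be chosen.

The first answer is due to \cite{ls}. They showed that with exaggeration $\alpha$ and step size $h$ satisfying $\alpha h \sim n$, a cluster contracts at an exponential rate independent of $n$. The same scaling was found effective in the experiments of \cite{belkina} and \cite{kb}, and it is now widely used. \cite{ahk} proved that the contracted clusters are also disjoint, and \cite{cm} justified the comparison of early exaggeration with a power iteration. These guarantees concern a picture of small diameter, in which the dynamics is nearly linear. Results outside of that regime deal with boundedness of the gradient flow \citep{jw}, with stationary points \citep{bsv, hm} or with global minimizers \citep{lm}. We are not aware of an earlier result that limits what the algorithm can achieve in a given number of steps when its parameters are free.

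\subsection{A case study.} Sample $n$ points uniformly from two unit squares that are far apart. Standard implementations, following \cite{vdm}, connect each point only to its $K$ nearest neighbors (typically $K=90$), so there is no affinity at all between the squares. It is hard to think of an easier clustering problem. However, the theorem of Linderman and Steinerberger assumes that any two points of a cluster are connected, which forces a cluster to have at most $2K+1$ points.

We will show that, for large $n$ and at any time during the first $n^{1/15}$ iterations, every polygonal region of the picture contains essentially the same number of points from the two squares. This remains true if the parameters are chosen anew in every step by someone who knows the labels and the random seed. Whatever islands the picture may show, they are not the clusters.

\subsection{The repulsive forces.} Without repulsion this would be easy. Attraction acts along the edges of the neighbor graph, so after $T$ steps a point only knows its neighborhood of radius $T$, and such neighborhoods look alike in both squares. This is the locality argument of \cite{linial}. \cite{scaman} use it for lower bounds in decentralized optimization, and it underlies the fixed-time limit theorems for particles on sparse graphs of \cite{ors} and \cite{lrw}.

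The repulsion, however, couples all pairs of points in every step. Its fluctuations are only polynomially small in $n$, and each step may amplify them by a constant factor or more. A comparison with a deterministic mean-field limit by Gronwall's inequality therefore ends after about $\log n$ steps.

We do not try to identify the repulsive field. Instead we count the fields that could possibly occur. The Student kernel is analytic, so even at exponentially small precision the history of the field over $T$ steps can be described by a number of bits polynomial in $T$ and $\log n$. Once a history is fixed, t-SNE is a local algorithm, and the probability that it tells the clusters apart is small enough to be summed over all histories. Bounding the effect of feedback by the length of its description is an idea from adaptive data analysis \citep{dwork}. The entropy of classes of analytic functions goes back to \cite{kt}, and polynomial approximation of the repulsive field is the basis of the fast implementation of \cite{fitsne}.

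\subsection{Summary of Main Results.} Precise statements are given in \S\ref{subsec:main}.
\begin{enumerate}
\item \textit{Polynomially many iterations are necessary.} For a sample from a smooth density on $\R^d$ and a random initialization, any two parts of the data have the same distribution in the picture for $n^{\theta}$ iterations, where $\theta>0$ depends only on $d$. For two uniformly sampled cubes, the number of iterations needed by the best schedule lies between
$$ n^{\frac{1}{d+12}-o(1)} \qquad \mbox{and} \qquad n^{\frac1d+o(1)}.$$
\item \textit{Principal components do not always help.} Two disjoint parallel slabs, which principal component analysis puts on top of each other, remain so for polynomially many iterations. Together with (1), this is a rigorous counterpart of the empirical finding of \cite{kl} that the global structure of the picture comes from the initialization.
\item \textit{The optimal number of iterations.} If the graph Laplacian has condition number $\kappa\le n^{1/7}$ on the clusters, then $\sqrt{\kappa}\log n$ iterations are, up to constants, sufficient and in the worst case necessary.
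\item \textit{A sharp transition.} On two copies of a random $(q+1)$-regular graph, no schedule shows a trace of the clusters after $(1-\varepsilon)\log_q n$ iterations, and an explicit schedule separates them completely within $(1+\varepsilon)\log_q n$.
\end{enumerate}

\subsection{Comparison with Spectral Clustering.} \cite{ls} observed that their parameters make t-SNE a spectral method, and asked whether other parameters activate a mechanism that could improve on spectral methods. The schedules that attain the bounds in (3) and (4) keep the picture so small that t-SNE is a power iteration with momentum. The lower bounds hold for the full nonlinear algorithm. As far as the worst-case number of iterations is concerned, the answer is therefore no.

\subsection{Organization.} Section \ref{sec:examples} illustrates the results and Section \ref{sec:tsne} states them. Section \ref{sec:spectral} proves the upper bounds. Section \ref{sec:local} shows that every run of t-SNE is close to one of a small number of local algorithms, and Section \ref{sec:proof} deduces the lower bounds.

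\section{Examples}\label{sec:examples}

The following are special cases of Theorem \ref{thm:sample} with momentum at most $0.99$; the usual values are $0.5$ and $0.8$.

\subsection{Lines.} \cite{ls} show a randomly initialized run that turns a straight line into a tangle, and another, with $\alpha h\sim n$, in which the line is recovered. Take $n$ uniform points on a segment. For every $\theta<1/9$ and throughout the first $n^{\theta}$ iterations, the first percent of the segment and the last percent are spread over the picture in the same way. The untangling thus takes a number of steps that grows polynomially with $n$, however the parameters are tuned.

\subsection{Gaussian mixtures.} Fix a mixture of two Gaussians in $\R^d$ with arbitrary weights and nondegenerate covariances, and with means as far apart as one likes. The points on the two sides of the hyperplane halfway between the means stay mixed for $n^{\theta}$ iterations. For $d\le4$, any $\theta<1/(d+8)$ will do. This does not conflict with \cite{ahk}, whose hypotheses make all affinities within a cluster comparable.

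\section{t-SNE: Notation and the Main Results}\label{sec:tsne}

\subsection{t-SNE} The input is a symmetric matrix of affinities $p_{ij}\ge0$ with $p_{ii}=0$ and $\sum_{i,j}p_{ij}=1$. We put $a_{ij}=np_{ij}$ and regard these numbers as the edge weights of a graph, with Laplacian $(Lu)_i=\sum_j a_{ij}(u_i-u_j)$. Distances in this graph count edges and ignore weights. For $z\in\R^2$ let
$$ w(z)=\frac{1}{1+|z|^2},\qquad \psi(z)=w(z)\,z,\qquad \varphi(z)=w(z)^2z.$$
Then $|\psi|\le1/2$ and $|\varphi|\le w/2$. Both $\psi$ and $\varphi$ are 1-Lipschitz, since their derivatives are symmetric matrices with eigenvalues $w,\ w(2w-1)$ and $w^2,\ w^2(4w-3)$, respectively.

With exaggeration $\alpha_t$, step size $h_t$ and momentum $\beta_t$, and with the factor 4 of the gradient absorbed into $h_t$, t-SNE is the iteration
\begin{equation}\label{eq:tsne}
y_i(t+1)=y_i(t)+\beta_t\big(y_i(t)-y_i(t-1)\big)+\gamma_t\sum_j a_{ij}\psi\big(y_j(t)-y_i(t)\big)+F_t\big(y_i(t)\big),
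\end{equation}
where $y_i(-1)=y_i(0)$, $\gamma_t=\alpha_th_t/n$, and the repulsive field is
$$ F_t(y)=\frac{h_t}{Z_t}\sum_{j=1}^n\varphi\big(y-y_j(t)\big),\qquad Z_t=\sum_{j\ne l}w\big(y_j(t)-y_l(t)\big).$$

Given points $x_1,\dots,x_n\in\R^d$, we speak of \textit{$K$-nearest-neighbor affinities} if $a_{ij}=(p_{j|i}+p_{i|j})/2$, where $p_{\cdot|i}$ is a probability vector on the $K$ nearest neighbors of $x_i$, given by a fixed measurable function of the ratios of their distances to $x_i$. The standard choice, Gaussian weights whose bandwidth is tuned to a prescribed perplexity, is of this form.

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line.

\subsection{Main results}\label{subsec:main} We first specify the runs that we allow and what it means for a run to fail.\\

\textit{1. Parameter choice.} A schedule $(\alpha_t,h_t,\beta_t)_{t\ge0}$ is \textit{admissible} if
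$$\alpha_t\ge1,\qquad 0\le\alpha_th_t\le10n,\qquad 0\le\beta_t\le1.$$
It is \textit{damped} if moreover $\beta_t\le0.99$. Nothing depends on the values $10$ and $0.99$. This includes the classical choice $\alpha=12$, $h=200$, the choice $\alpha=n/10$, $h=1$, the choice $h=n/\alpha$, and the second phase of the algorithm, in which $\alpha=1$.\\

\textit{2. Random initialization.} The $y_i(0)$ are i.i.d.\ and independent of the data. Their law may depend on $n$, and $\max_i|y_i(0)|\le\log n$ with probability $1-o(1)$. Uniform and Gaussian initializations at any scale up to 1 qualify.\\

\textit{3. Mixed and separated clusters.} For $A\subset\{1,\dots,n\}$ and $U\subset\R^2$, let $\mu_A^t(U)$ be the fraction of $i\in A$ with $y_i(t)\in U$. Two sets $A,B$ are \textit{$(\varepsilon,T)$-mixed} if, for every $t\le T$ and every union $U$ of at most $T$ closed triangles,
$$\mu_A^t(U)\le\mu_B^t(U^+)+\varepsilon\qquad\mbox{and}\qquad\mu_B^t(U)\le\mu_A^t(U^+)+\varepsilon,$$
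where $U^+$ is the closed $n^{-T}$-neighborhood of $U$. Thus one may look at the picture, zoom in by an exponentially large factor and draw a polygon, and still not distinguish $A$ from $B$. We say that $A$ and $B$ \textit{stay mixed for $T=T(n)$ iterations} if, for every fixed $\varepsilon>0$, with probability $1-o(1)$ they are $(\varepsilon,\lfloor T\rfloor)$-mixed under all admissible schedules simultaneously. In particular, the schedule may depend on the data, the labels and the initialization.

At the other extreme, clusters are \textit{separated} at time $t$ if the smallest distance $r$ between points of different clusters is at least $n^{-40}$ and every cluster has diameter at most $r/100$. If $T\ge41$, two clusters that are $(1/2,T)$-mixed are not separated at any time $t\le T$: enclose one of them in a small triangle.

\begin{thm}[Sampled data]\label{thm:sample}
Let $f$ be a probability density on $\R^d$ that is positive and locally Lipschitz on an open set $\Omega$ and vanishes outside of it, and let $S,S'$ be Borel sets of positive probability. Let $x_1,\dots,x_n$ be i.i.d.\ with density $f$, use $K$-nearest-neighbor affinities with $K=n^{o(1)}$, and initialize at random. If
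$$0<\theta<\min\left\{\frac1{d+12},\ \frac{2}{d(d+2)}\right\},$$
then $\{i:x_i\in S\}$ and $\{i:x_i\in S'\}$ stay mixed for $n^\theta$ iterations. If $f$ is locally constant on $\Omega$, the second term of the minimum can be omitted. If only damped schedules are allowed, $12$ can be replaced by $8$.
\end{thm}

\begin{thm}[Principal components]\label{thm:pca}
Let $x_1,\dots,x_n$ be i.i.d.\ uniform on the two slabs
$$\Omega=(0,1)^2\times\big((0,0.1)\cup(0.3,0.4)\big)\subset\R^3,$$
with $K$-nearest-neighbor affinities and $K=n^{o(1)}$. Let $y_i(0)$ consist of the first two principal component scores of $x_i$, multiplied by a common factor in $(0,1]$ that may depend on the data. For every $0<\theta<1/15$, the two slabs stay mixed for $n^\theta$ iterations.
\end{thm}

We call the affinities \textit{$\kappa$-clustered} if their graph has $k\ge2$ connected components, the clusters, and the nonzero eigenvalues of $L$ lie in an interval $[\lambda,\Lambda]$ with $\Lambda/\lambda=\kappa$. Both $k$ and $\kappa$ may depend on $n$.

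\begin{thm}[The optimal number of iterations]\label{thm:opt} There are universal constants $c,C>0$ for which the following holds.
\begin{enumerate}
\item[(a)] Let $\kappa\le n^3$ be bounded away from $1$. For any $\kappa$-clustered affinities there are constant admissible parameters and a time $T\le C\sqrt\kappa\log n$ at which t-SNE, started from i.i.d.\ Gaussian points of standard deviation $n^{-30}$, has separated the clusters with probability $1-o(1)$.
\item[(b)] If $C\le\kappa\le n^{1/7}$ and $n$ is even, there are $\kappa$-clustered affinities with two clusters that, for every random initialization, stay mixed for $c\sqrt\kappa\log n$ iterations.
\item[(c)] Fix an integer $q\ge2$ and $0<\varepsilon<1$. Let the graph consist of two copies of a uniformly random $(q+1)$-regular graph on $n/2$ vertices, with equal weights. For every random initialization, the copies stay mixed for $(1-\varepsilon)\log_qn$ iterations. In (a) one can take $T\le(1+\varepsilon)\log_qn$.
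\end{enumerate}
\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item The lower bounds are the main contribution. They assume neither that the picture stays small nor that the iteration is stable or decreases the loss.
\item Part (a) is the heavy-ball method of \cite{polyak} applied to a power iteration, as in \cite{desa}, together with an estimate of the nonlinear terms. It shows that (b) and (c) cannot be improved. The time $\log_qn$ is also the cutoff time of the non-backtracking walk on Ramanujan graphs \citep{lp}.
\item All statements are asymptotic, with $d$ and $f$ fixed. We make no claim about the size of $n$ at which a given software default starts to fail.
\end{enumerate}

\section{A Connection to Accelerated Spectral Clustering}\label{sec:spectral}

\subsection{An optimal schedule} For $\kappa$-clustered affinities we use the following parameters.

\begin{quote}
\textit{Guideline.} Choose any $\alpha\ge\max\{1,4/\lambda\}$. Put $s=n/((n-1)\alpha)$, $\lambda'=\lambda-s$, $\Lambda'=\Lambda-s$ and
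$$\rho=\frac{\sqrt{\Lambda'}-\sqrt{\lambda'}}{\sqrt{\Lambda'}+\sqrt{\lambda'}},\qquad\beta=\rho^2,\qquad\gamma=\frac{\alpha h}{n}=\frac{4}{(\sqrt{\Lambda'}+\sqrt{\lambda'})^2}.$$
\end{quote}
For $\Lambda\sim1$ this retains the scaling $\alpha h\sim n$ and adds a momentum with $1-\beta\sim\kappa^{-1/2}$.

\begin{proof}[Proof of Theorem \ref{thm:opt}(a)] Let $\sigma=n^{-30}$ and
\begin{equation}\label{eq:T}
T=\left\lceil\frac{\log\big(k\sqrt{n\kappa}\,\log^4n\big)}{\log(1/\rho)}\right\rceil.
\end{equation}
We have $s\le\lambda/2$, and $\Lambda\ge1$ because $L$ has trace $n$. Hence $\gamma\le8$ and the parameters are admissible. Since $\kappa\le\Lambda'/\lambda'\le2\kappa$, the number $\rho$ is bounded away from $0$ and $\log(1/\rho)\ge1-\rho\ge(2\kappa)^{-1/2}$. Thus $T\le C\sqrt\kappa\log n$, $2T+1\le n^2$ and $\rho^{-T}\le n^4$.

The forces are antisymmetric, so the center of mass is conserved, and we subtract it. Regard $y(t)$ as an $n\times2$ matrix with Frobenius norm $\|y(t)\|$. As long as $\|y(t)\|\le1/4$, all the numbers $w(y_i-y_j)$ and $Z_t/(n(n-1))$ are $1+O(\|y(t)\|^2)$, and \eqref{eq:tsne} reads
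$$y(t+1)=\big(1+\beta-\gamma(L-s)\big)y(t)-\beta y(t-1)+\mathcal E(t),\qquad\|\mathcal E(t)\|\le n^2\|y(t)\|^3.$$
Define polynomials by $Q_{-1}=0$, $Q_0=1$, $Q_{t+1}(x)=(1+\beta-\gamma x)Q_t(x)-\beta Q_{t-1}(x)$, and $P_t=Q_t-\beta Q_{t-1}$. Then
\begin{equation}\label{eq:duhamel}
y(t)=P_t(L-s)y(0)+\sum_{j<t}Q_{t-1-j}(L-s)\mathcal E(j).
\end{equation}
Moreover, $Q_t(x)=\sum_{j=0}^t\zeta_+^j\zeta_-^{t-j}$, where $\zeta_\pm$ are the roots of $\zeta^2-(1+\beta-\gamma x)\zeta+\beta$.

The spectrum of $L-s$ lies in $\{-s\}\cup[\lambda',\Lambda']$. We have $\gamma\lambda'=(1-\rho)^2$ and $\gamma\Lambda'=(1+\rho)^2$. For $x\in[\lambda',\Lambda']$ both roots therefore have modulus $\rho$, and
$$|P_t(x)|,\ |Q_t(x)|\le(2t+1)\rho^t.$$
For $x=-s$, put $b=\sqrt{\gamma s}\le1-\rho$. The roots are positive and solve $(\zeta-1)(\zeta-\beta)=b^2\zeta$. The left side is smaller than the right at $\zeta=1$ and larger at $\zeta=(1+b)^2$, so both roots are at most $(1+b)^2\le\rho^{-2}$. Also $P_t(-s)\ge1$, since the increments of this sequence are nonnegative by induction.

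Consequently all matrices in \eqref{eq:duhamel} have operator norm at most $n^{10}$ for $t\le T$. With probability $1-o(1)$ we have $\|y(0)\|\le n\sigma$. Induction then gives $\|y(t)\|\le2n^{11}\sigma$, with the sum in \eqref{eq:duhamel} bounded by
$$T\cdot n^{10}\cdot n^2(2n^{11}\sigma)^3\le8n^{-13}\sigma.$$

It remains to look at the linear term. Let $m_1,\dots,m_k$ be the initial means of the clusters and $\Pi$ the orthogonal projection onto the kernel of $L$. For $i$ in cluster $l$,
$$\big(P_T(L-s)y(0)\big)_i=P_T(-s)\,m_l+\big(P_T(L-s)(I-\Pi)y(0)\big)_i.$$
Each difference $m_l-m_{l'}$ is an isotropic Gaussian with variance at least $\sigma^2/n$ in each coordinate. A union bound shows that, with probability at least $1-1/\log^2n$, all of them have length at least $r_0=\sigma/(k\sqrt n\log n)$. The last term is a centered Gaussian whose coordinates have standard deviation at most
$$\sigma(2T+1)\rho^T\le\frac{Cr_0}{\log^2n}.$$
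With probability $1-o(1)$ it is thus at most $Cr_0/\log n$ for all $i$. Hence the clusters have diameter $o(r_0)$ and mutual distances at least $r_0/2\ge n^{-40}$.
\end{proof}

\subsection{Two cubes} For sampled data, the bounds determine the exponent up to a factor that tends to 1 as the dimension grows.

\begin{cor}
Sample $n$ points uniformly from two unit cubes in $\R^d$ at positive distance. Use Gaussian weights of perplexity $K/3$ on the $K$ nearest neighbors, where $\log^2n\le K=n^{o(1)}$. For every random initialization and every $0<\theta<1/(d+12)$, the cubes stay mixed for $n^\theta$ iterations. The schedule and initialization above separate them within $n^{1/d+o(1)}$ iterations, with probability $1-o(1)$.
\end{cor}

\begin{proof} The first claim is a case of Theorem \ref{thm:sample}. For the second, we show that the cubes are the clusters and that $\kappa\le n^{2/d+o(1)}$.

Fix $i$. The set $J=\{j:p_{j|i}\ge1/(2K)\}$ has mass at least $1/2$, so the entropy of $p_{\cdot|i}$ satisfies
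$$\log(K/3)\le\log2+\tfrac12\log|J|+\tfrac12\log K.$$
Thus $|J|\ge K/36$. Since the weights decrease with distance, $J$ consists of the $|J|$ nearest neighbors of $x_i$.

Divide each cube into $M^d$ equal cells, where $m=n/(2M^d)$ lies between $c_dK/2$ and $c_dK$ for a small constant $c_d$. With probability $1-o(1)$, every cell contains between $m/2$ and $2m$ points. Then all edges have length $O(1/M)$, and none joins the two cubes. Call two points close if their cells coincide or share a face. Close points are within distance $2\sqrt d/M$, and a ball of that radius contains at most $K/36$ points if $c_d$ is small. Hence $a_{ij}\ge1/(2K)$ for close points.

Let $u$ be a function on the points of one cube, $u_\Gamma$ its mean on the cell $\Gamma$, and $\bar u$ the average of the $u_\Gamma$. The grid $\{1,\dots,M\}^d$ has spectral gap at least $4/M^2$. By this and Jensen's inequality,
$$\sum_i(u_i-\bar u)^2\le\sum_\Gamma\sum_{i\in\Gamma}(u_i-u_\Gamma)^2+2m\sum_\Gamma(u_\Gamma-\bar u)^2\le\frac{CM^2}{m}\sum_{i,j\text{ close}}(u_i-u_j)^2.$$
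Therefore each cube is connected and we may take $\lambda=c/M^2\ge cn^{-2/d}$. Finally, by Stone's lemma \citep[Chapter 11]{dgl}, a point of $\R^d$ is among the $K$ nearest neighbors of at most $C_dK$ others. So, after adjusting $C_d$,
\begin{equation}\label{eq:stone}
\max_i\sum_ja_{ij}\le C_dK
\end{equation}
for all $K$-nearest-neighbor affinities, and we may take $\Lambda=2C_dK$.
\end{proof}

We have not closed the gap between $1/(d+12)$ and $1/d$. For damped schedules the linear dynamics is diffusive, which suggests that much more is true.

\begin{quote}
\textbf{Open problem.} Do the two cubes stay mixed for $n^{2/d-o(1)}$ iterations under every damped schedule?
\end{quote}

\section{Ingredients for the Proof: Local Rules}\label{sec:local}

\subsection{Local rules} A \textit{local rule} of length $T$ is a list $(\hat\beta_t,\hat\gamma_t,\hat F_t)_{0\le t<T}$ of numbers $\hat\beta_t\in[0,1]$, $\hat\gamma_t\in[0,10]$ and Borel maps $\hat F_t:\R^2\to\R^2$. On any weighted graph with initial positions $z_i(0)=z_i(-1)$ it defines the system
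\begin{equation}\label{eq:rule}
z_i(t+1)=z_i(t)+\hat\beta_t\big(z_i(t)-z_i(t-1)\big)+\hat\gamma_t\sum_ja_{ij}\psi\big(z_j(t)-z_i(t)\big)+\hat F_t\big(z_i(t)\big).
\end{equation}
The fields are now prescribed. Hence $z_i(t)$ is determined by the weights and initial positions in the ball of radius $t$ around $i$ in the graph. A \textit{test} consists of a local rule, a time $t\le T$ and a closed set $W\subset\R^2$. The point $i$ \textit{passes} the test if $z_i(t)\in W$.

In this section $T\ge1$ is an integer and
$$G=T^2,\qquad\mbox{or}\qquad G=100\,T\quad\mbox{if only damped schedules are allowed.}$$
We assume $G\le n^{1/3}$ and consider affinities and initializations with
\begin{equation}\label{eq:bounds}
\max_i\sum_ja_{ij}\le G\qquad\mbox{and}\qquad\max_i|y_i(0)|\le G.
\end{equation}
The following statement is deterministic, and its constants are universal.

\begin{prop}[Few tests suffice]
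There is a family $\mathcal T$ of tests, depending only on $n$, $T$ and $G$, with
$$\log|\mathcal T|\le C\,G^4T^4\log^3n$$
and the following property. Suppose that \eqref{eq:bounds} holds and that $|z_i(0)-y_i(0)|\le n^{-4T}$ for all $i$. If, for every test in $\mathcal T$, the fractions of $A$ and of $B$ that pass differ by at most $\varepsilon$, then $A$ and $B$ are $(\varepsilon,T)$-mixed under every admissible (respectively, damped) schedule.
\end{prop}

The proof needs a bound on the size of the picture and a bound on the number of fields.

\begin{lemma}[Size of the picture]\label{lem:size}
Under \eqref{eq:bounds}, for all $t\le T$,
$$Z_t\ge\frac{cn^2}{G^2}\qquad\mbox{and}\qquad\max_i|y_i(t)|\le CG^2.$$
\end{lemma}

\begin{proof} Let $g_i(t)$ be the sum of the last two terms of \eqref{eq:tsne}. Solving the recursion for the velocity gives
$$y_i(t)=y_i(0)+\sum_{s<t}c_{s,t}\,g_i(s),\qquad c_{s,t}=\sum_{u=s+1}^t\beta_{s+1}\cdots\beta_{u-1},$$
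where an empty product is 1. We have $0\le c_{s,t}\le T$, and $c_{s,t}\le100$ for damped schedules. In either case $\sum_sc_{s,t}\le G$.

The bounds $|\psi|\le1/2$ and $|\varphi|\le w/2$ control the average force:
$$\frac1n\sum_i|g_i(s)|\le\frac{\gamma_s}2+\frac{h_s}{2n}\le10.$$
The average of $|y_i(t)|$ is thus at most $11G$, and at least half of the points lie within $22G$ of the origin. The pairs of such points give the bound on $Z_t$.

To bound the largest force, write $w(z)=\int_0^\infty e^{-u}e^{-u|z|^2}du$. This shows that $w(z)=\int e^{\mathrm i\xi\cdot z}d\omega(\xi)$ for a probability measure $\omega$ on $\R^2$ with $\int|\xi|^2d\omega=4$. Since $\varphi=-\nabla w/2$, the Cauchy--Schwarz inequality yields, for every $y$,
$$\Big|\sum_j\varphi(y-y_j(t))\Big|\le\frac12\int|\xi|\,\Big|\sum_je^{-\mathrm i\xi\cdot y_j(t)}\Big|\,d\omega(\xi)\le\sqrt{Z_t+n}.$$
Therefore $|F_t(y)|\le10n\sqrt{Z_t+n}/Z_t\le C(G+G^2/\sqrt n)\le CG$. The attraction is at most $5G$. So $|g_i(s)|\le CG$ for all $i$ and $s$, and the second claim follows.
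\end{proof}

\begin{lemma}[Counting repulsive fields]\label{lem:count}
Let $R\ge1$ be an integer and $0<\delta\le1/n$. There is a family $\mathcal F$ of Borel maps $\R^2\to\R^2$ with $\log|\mathcal F|\le CR^2\log^3(1/\delta)$ such that every field
$$F(y)=\int\varphi(y-u)\,d\nu(u),\qquad\nu\ge0,\quad\nu(\R^2)\le n,$$
is within $\delta$ of a member of $\mathcal F$, uniformly on $[-R-1,R+1]^2$.
\end{lemma}

\begin{proof} Extend $\varphi$ to complex arguments by $\varphi(z)=z/(1+z_1^2+z_2^2)^2$. If $z=a+\mathrm ib$ with $a,b\in\R^2$ and $|b_1|,|b_2|\le1/2$, then $\operatorname{Re}(1+z_1^2+z_2^2)\ge|a|^2+1/2$. Each component of $\varphi(z)$ is then at most $(|a|^2+1/2)^{-3/2}\le3$ in modulus. So each component of $F$ is holomorphic near this strip and bounded on it by $3n$.

Partition $[-R-1,R+1]^2$ into $(4R+4)^2$ squares of side $1/2$. On the square with center $y_0$, Cauchy's estimates show that each component of $F(y_0+\zeta)$ has an expansion
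$$\sum_{j,l\ge0}b_{jl}(2\zeta_1)^j(2\zeta_2)^l,\qquad b_{jl}\in[-3n,3n],\qquad|2\zeta_1|,|2\zeta_2|\le\frac12.$$
Discarding the terms with $\max\{j,l\}\ge m$ changes the sum by at most $24n2^{-m}$. Rounding the remaining coefficients to multiples of $2^{-m}$ changes it by at most $4\cdot2^{-m}$. The error in $F$ is thus at most $40n2^{-m}$, which is at most $\delta$ for some $m\le C\log(1/\delta)$.

Let $\mathcal F$ consist of all piecewise polynomial maps with such rounded coefficients, extended by zero. Each is specified by $2(4R+4)^2m^2$ coefficients, and each coefficient takes at most $7n2^m$ values.
\end{proof}

\begin{proof}[Proof of the Proposition] Let $R=\lceil CG^2\rceil\le n$ be the bound of Lemma \ref{lem:size}, let $\delta=n^{-4T}$, and let $\mathcal F$ be the family of Lemma \ref{lem:count}. We use all rules in which $\hat\beta_t,\hat\gamma_t$ are multiples of $\delta$ and $\hat F_t\in\mathcal F$. The logarithm of their number is at most
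$$T\cdot CR^2(T\log n)^3\le CG^4T^4\log^3n.$$
Put $\eta=n^{-2T}$. For $W$ we use the closed $2\eta$-neighborhoods of all unions of at most $5T$ possibly degenerate triangles with vertices in $\eta\mathbb Z^2\cap[-R,R]^2$. There are at most $\exp(CT^2\log n)$ such sets. Let $\mathcal T$ consist of all combinations of these rules and sets with a time $t\le T$.

Now consider a run with any admissible (respectively, damped) schedule. By Lemma \ref{lem:size}, the field $F_t$ is generated by a measure of mass $nh_t/Z_t\le CG^2\le n$. It is therefore $n$-Lipschitz, and Lemma \ref{lem:count} applies to it. Choose a rule in which $\hat\beta_t$, $\hat\gamma_t$ and $\hat F_t$ approximate $\beta_t$, $\gamma_t$ and $F_t$ within $\delta$. We claim that
$$e_t:=\max_{s\le t}\max_i|y_i(s)-z_i(s)|\le n^{2t}\delta\qquad\mbox{for}~t\le T.$$
This holds for $t=0$. If it holds at time $t<T$, then $z_i(t)\in[-R-1,R+1]^2$, and so
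$$|F_t(y_i(t))-\hat F_t(z_i(t))|\le|F_t(y_i(t))-F_t(z_i(t))|+\delta\le ne_t+\delta.$$
No continuity of $\hat F_t$ is needed here. Subtracting \eqref{eq:rule} from \eqref{eq:tsne}, and collecting the position and momentum terms, the attraction and the repulsion in this order, we get
$$e_{t+1}\le(3e_t+2R\delta)+(20Ge_t+G\delta/2)+(ne_t+\delta)\le22ne_t+4n\delta\le n^{2t+2}\delta.$$
This proves the claim, and in particular $e_T\le\eta$.

Let $U$ be a union of at most $T$ triangles. A triangle meets $[-R,R]^2$ in a convex polygon with at most seven vertices, so $U\cap[-R,R]^2$ is a union of at most $5T$ triangles. Moving their vertices to the nearest grid points moves this set by at most $\eta$ in Hausdorff distance. Let $W$ be the closed $2\eta$-neighborhood of the result. Since $4\eta\le n^{-T}$,
$$y_i(t)\in U\quad\Longrightarrow\quad z_i(t)\in W\quad\Longrightarrow\quad y_i(t)\in U^+.$$
The hypothesis for this test gives $\mu_A^t(U)\le\mu_B^t(U^+)+\varepsilon$, and likewise with $A$ and $B$ exchanged.
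\end{proof}

\subsection{Concentration} To handle all tests at once we use the following known inequality; see \cite{glss}.

\begin{lemma}[Sums with limited dependence]\label{lem:conc}
Let $X_1,\dots,X_m\in[0,M]$ be functions of finitely many independent random inputs, and suppose that each input is used by at most $V$ of the $X_j$. Then
$$\mathbb P\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|\ge u\Big)\le2\exp\Big(-\frac{2u^2}{VmM^2}\Big).$$
\end{lemma}

\begin{proof} The generalized H\"older inequality of \cite{finner} states that $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^V)^{1/V}$ for nonnegative $Y_j$ with this dependence structure. For $Y_j=\exp(s(X_j-\mathbb EX_j))$, Hoeffding's lemma bounds the right side by $\exp(s^2VmM^2/8)$. Apply Markov's inequality with $s=\pm4u/(VmM^2)$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

All lower bounds follow the same plan. For a fixed test, we show that the expected fractions of the two sets that pass are almost equal. We then show that a deviation from these expectations has probability much smaller than $1/|\mathcal T|$, and apply the Proposition. We begin with the case of a fixed graph, which is the simplest.

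\begin{proof}[Proof of Theorem \ref{thm:opt}(b) and (c)] Suppose that the graph consists of two copies $A,B$ of one weighted graph with bounded row sums, and that its balls of radius $T$ contain at most $V$ points. We claim that $A$ and $B$ stay mixed for $T$ iterations if
\begin{equation}\label{eq:crit}
T\ge c\log n\qquad\mbox{and}\qquad V\,T^{12}\log^3n=o(n).
\end{equation}
Indeed, $G=T^2\le n^{1/3}$, and \eqref{eq:bounds} holds with probability $1-o(1)$. Take $z(0)=y(0)$ and fix a test. Whether $i$ passes depends only on the initial positions in the ball of radius $T$ around $i$, so each initial position is used at most $V$ times. By symmetry, the expected fraction that passes is the same for $A$ and $B$. By Lemma \ref{lem:conc}, the two fractions differ by more than $\varepsilon$ with probability at most $4\exp(-\varepsilon^2n/(4V))$. Since $\log|\mathcal T|\le CT^{12}\log^3n=o(n/V)$, a union bound and the Proposition prove the claim.

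For (c), take $T=\lfloor(1-\varepsilon)\log_qn\rfloor$. In any $(q+1)$-regular graph, $V\le3q^T\le3n^{1-\varepsilon}$, so \eqref{eq:crit} holds. For the upper bound we use the theorem of \cite{friedman}: with probability $1-o(1)$, all adjacency eigenvalues of a random $(q+1)$-regular graph except the largest are at most $2\sqrt q+o(1)$ in absolute value. Thus $k=2$, and we may take
$$\lambda=\frac{(\sqrt q-1)^2}{q+1}-o(1),\qquad\Lambda=\frac{(\sqrt q+1)^2}{q+1}+o(1).$$
With $\alpha=n$, the Guideline gives $\rho=q^{-1/2}+o(1)$, and \eqref{eq:T} becomes $T=(1+o(1))\log_qn$.

For (b), let $2\le\ell\le n^{1/14}$ be an integer. Let $m$ be the largest even number with $m+\frac{3m}2(\ell-1)\le n/2$. Take a 3-regular graph on $m$ vertices whose spectral gap is at least a universal constant; Friedman's theorem provides one. Replace each edge by a path of length $\ell$ or $\ell+1$, so that the total number of vertices is $n/2$. This is possible because fewer than $3\ell$ long paths are needed. Let every vertex give conditional probability $1/2$ to two of its neighbors. Every edge has an endpoint of degree 2, so it receives a weight $a_{ij}\in\{1/4,1/2\}$. Our graph consists of two copies of this one.

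The eigenvalues of $L$ are at most 3. To bound the gap, let $u$ be a function on one copy, let $D_{vv'}$ be the sum of its squared increments along the path replacing the edge $vv'$, and let $D=\sum D_{vv'}$. For $i$ on this path, $(u_i-u_v)^2\le2\ell D_{vv'}$. If $\bar u$ is the mean of $u$ over the $m$ original vertices, then the spectral gap of the 3-regular graph gives $\sum_v(u_v-\bar u)^2\le C\ell D$. Hence
$$\sum_i(u_i-\bar u)^2\le C\ell\sum_v(u_v-\bar u)^2+C\ell^2D\le C\ell^2D.$$
The graph is therefore $\kappa$-clustered whenever $\kappa\ge C_1\ell^2$, for a universal $C_1\ge1$.

Given $4C_1\le\kappa\le n^{1/7}$, choose $\ell=\lfloor\sqrt{\kappa/C_1}\rfloor$ and $T=\lfloor\ell\log_2(n)/20\rfloor\ge c\sqrt\kappa\log n$. Then $V\le C\ell\,2^{T/\ell}\le C\ell n^{1/20}$ and
$$V\,T^{12}\log^3n\le C\,n^{\frac{13}{14}+\frac1{20}}\log^{15}n=o(n).$$
So \eqref{eq:crit} holds.
\end{proof}

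For sampled data the graph is random as well, and scale invariance of the affinities takes the place of the symmetry between two copies.

\begin{proof}[Proof of Theorem \ref{thm:sample}] Let $T=\lfloor n^\theta\rfloor$, and let $b=12$, or $b=8$ for damped schedules. We have $G\le n^{1/3}$, and by \eqref{eq:stone} the bounds \eqref{eq:bounds} hold with probability $1-o(1)$. The Proposition applies with $z(0)=y(0)$ and $\log|\mathcal T|\le CT^b\log^3n$. Put
$$r=n^{\tau-1/d}\qquad\mbox{and}\qquad\ell=Tn^{2\tau-1/d},$$
where $\tau>0$ is so small that $(d+b)\theta+2d\tau<1$. Then
\begin{equation}\label{eq:budget}
\log|\mathcal T|+\log n=o(\ell^{-d}).
\end{equation}
Unless $f$ is locally constant, we also require $\theta+2\tau<2/(d(d+2))$, so that $n\ell^{d+2}\to0$.

Fix $\varepsilon>0$ and write $f(S)=\int_Sf$. Choose a compact set $E\subset S\cap\Omega$ with $f(E)\ge(1-\varepsilon)f(S)$, and a compact neighborhood $E_1\subset\Omega$ of $E$. On $E_1$ the density is Lipschitz and bounded above and below. Constants may now depend on $f$, $S$, $E$, $E_1$ and $\varepsilon$, but not on the test. For $x\in E$, let $N_x$ be the ball around $x$ of radius $\ell f(x)^{-1/d}$. For large $n$ it is contained in $E_1$ and its radius exceeds $(T+2)r$.

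We first replace the sample by a Poisson process of intensity $nf$, each point being marked with an independent initial position. Conditioning on the event that there are exactly $n$ points, which has probability at least $c/\sqrt n$, recovers the original model. Exceptional events of probability $o(n^{-1/2})$ may thus be ignored.\\

\textit{Step 1. The graph is locally determined.} Outside of an event of probability $Cn\exp(-cn^{d\tau})$, every ball of radius $r/4$ contained in $E_1$ contains at least $K+1$ points. Indeed, such a ball contains a cube of a fixed grid of mesh $r/(8\sqrt d)$. At most $Cn$ of these cubes lie in $E_1$, and each contains a Poisson number of points with mean at least $cn^{d\tau}\gg K$.

Suppose that this holds, and let $x\in E$ be a data point. We compare the graph built from all points with the graph built from the points in $N_x$ alone. Let $v$ be a data point with $|v-x|\le Tr$, and let $v'$ be another point of either graph.

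If $|v-v'|>r$, then $v'$ is not among the $K$ nearest neighbors of $v$, since these lie within $r/4$ of $v$. Nor is $v$ among those of $v'$. To see this, consider the ball of radius $r/4$ centered on the segment from $v$ to $v'$ at distance $r/2$ from $v$. It lies in $N_x$, and it contains $K+1$ points that are closer to $v'$ than $v$ is. If $|v-v'|\le r$, then the $K$ nearest neighbors of both points lie in $N_x$, so the weight of $vv'$ is the same in the two graphs.

Hence the edges at $v$ are the same in the two graphs and have length at most $r$. By induction, the graph balls of radius $T$ around $x$ coincide. For a given test, let $\chi(x)=1$ if $N_x$ contains more than $K$ points and $x$ passes the test on the graph built from them, and let $\chi(x)=0$ otherwise. We have shown that, for all tests at once, the number of points of $E$ that pass equals $\Sigma=\sum_{x\in E}\chi(x)$, the sum being over data points.\\

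\textit{Step 2. The expectation.} By Mecke's formula \citep[Chapter 4]{lastpenrose},
$$\mathbb E\Sigma=n\int_Eu(x)f(x)\,dx,$$
where $u(x)$ is the probability that $\chi(x)=1$ when a marked point at $x$ is added to the process. Let $u_0$ be the corresponding probability for the center of a ball of radius $\ell$ carrying a process of constant intensity $n$. It depends on the test, but not on $x$ or $S$.

If the intensity on $N_x$ is replaced by the constant $nf(x)$, then $u(x)$ becomes exactly $u_0$, because dilation by $f(x)^{1/d}$ does not change the affinities. If $f$ is locally constant, this replacement changes nothing. In general, Poisson processes with intensities $g_1,g_2$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{g_1}-\sqrt{g_2})^2)$, so their total variation distance is at most $(\int(\sqrt{g_1}-\sqrt{g_2})^2)^{1/2}$. This gives $|u(x)-u_0|\le C(n\ell^{d+2})^{1/2}$. In both cases, uniformly over all tests,
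$$\mathbb E\Sigma=n\big(u_0f(E)+o(1)\big).$$

\textit{Step 3. Concentration.} Partition $\R^d$ into cubes of side $\ell$. At most $C\ell^{-d}$ of them meet $E$. For such a cube $\Gamma$, let
$$X_\Gamma=\min\Big\{M,\sum_{x\in\Gamma\cap E}\chi(x)\Big\},\qquad M=10n\ell^d\max_Ef\ge cn^{2d\tau}.$$
The number of points in $\Gamma\cap E$ is Poisson with mean at most $M/10$, so for $j\ge M$ it is at least $j$ with probability at most $e^{-j}$. Hence, outside of an event of probability $C\ell^{-d}e^{-M}$, we have $\Sigma=\sum_\Gamma X_\Gamma$ for all tests. Likewise, $\mathbb E\Sigma-\sum_\Gamma\mathbb EX_\Gamma=o(1)$ uniformly over the tests.

The restrictions of the marked process to the cubes are independent. Since the balls $N_x$ have radius at most $C\ell$, each restriction is used by at most $C$ of the $X_\Gamma$. Lemma \ref{lem:conc} gives
$$\mathbb P\Big(\Big|\sum_\Gamma(X_\Gamma-\mathbb EX_\Gamma)\Big|\ge\varepsilon f(S)n\Big)\le2\exp\Big(-\frac{cn^2}{\ell^{-d}(n\ell^d)^2}\Big)=2\exp(-c\ell^{-d}).$$
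By \eqref{eq:budget}, the sum of these probabilities over $\mathcal T$ is $o(n^{-1/2})$.\\

We now return to the sample of size $n$. With probability $1-o(1)$, for every test, the number of points of $E$ that pass is within $(\varepsilon f(S)+o(1))n$ of $nu_0f(E)$. By the law of large numbers, $S$ contains $(f(S)+o(1))n$ points, of which at most $(\varepsilon f(S)+o(1))n$ lie outside of $E$. So the fraction of the points of $S$ that pass is within $3\varepsilon$ of $u_0$. The same holds for $S'$, with the same $u_0$. By the Proposition, the two sets are $(6\varepsilon,T)$-mixed under every schedule allowed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}] The initialization now depends on the whole sample, but only through eight numbers, and we include these in the union bound.

The covariance matrix of the distribution is $\operatorname{diag}(1/12,1/12,7/300)$, and the sample covariance differs from it by $O(n^{-1/2})$ in probability. With probability $1-o(1)$, the third principal axis is therefore spanned by a vector $v=(v_1,v_2,1)$ with $|v_1|,|v_2|\le n^{-1/3}$. The initial position of a point $x=(x^1,x^2,x^3)$ then has the form
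$$M_0\big(x^1-v_1x^3,\ x^2-v_2x^3\big)+b_0,$$
where $M_0$ is a $2\times2$ matrix of norm at most 1 and $|b_0|\le2$. Round $v_1,v_2$ and the entries of $M_0$ and $b_0$ to multiples of $n^{-5T}$, and define $z_i(0)$ by the rounded formula. Then $|z_i(0)-y_i(0)|\le n^{-4T}$. There are at most $\exp(CT\log n)$ rounded formulas, so \eqref{eq:budget}, with $d=3$, remains valid for pairs consisting of a test and a formula.

Fix such a pair, and let $\hat v$ be its rounded vector. The initial position is now a fixed function of the location of a point. Step 1, Mecke's formula and Step 3 of the preceding proof apply unchanged. Let $E$ be a compact box that fills all but a fraction $\varepsilon$ of the lower slab, and let $E'=E+(0,0,0.3)$.

Translation by $0.3\hat v$ preserves initial positions and affinities. For large $n$ and all $x\in E$, it maps $N_x$ into the upper slab, where the density has the same constant value. Thus $u(x+0.3\hat v)=u(x)$ for $x\in E$, and
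$$\Big|\int_Eu-\int_{E'}u\Big|\le\operatorname{vol}\big((E+0.3\hat v)\,\triangle\,E'\big)\le Cn^{-1/3}.$$
With probability $1-o(1)$, the fractions of the two slabs that pass therefore differ by at most $6\varepsilon$ for all pairs. The Proposition completes the proof.
\end{proof}

\textit{Remarks.} The graphs in Theorem \ref{thm:opt}(b) and (c) arise as nearest-neighbor affinities of actual point sets, with perplexity equal to $K$. Every small perturbation of the edge lengths of a regular simplex can be realized in Euclidean space, and it suffices to make mutual neighbors closest, one-sided neighbors next, and all other pairs farthest.

The numbers $8$ and $12$ come from the bound $G^4T^4$ in the Proposition. The factor $G^4$ is the area of the picture, one factor $T$ counts the steps, and $T^3$ is the cost of exponential precision on a unit square. A better bound on the size of the picture would improve the exponents directly.

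Our theorems concern the iteration \eqref{eq:tsne}. Many implementations also adapt the step size of each coordinate by a discontinuous rule, which the error estimate in the Proposition does not cover. That estimate is unnecessary, however, whenever the only nonlocal input to an update is a common message of at most $H$ bits per iteration, such as a field stored on a grid in finite precision. The possible messages then index at most $2^{HT}$ local algorithms, one of which reproduces the run exactly, and the same union bound can be taken over these.

\begin{thebibliography}{99}

\bibitem[Arora et al.(2018)]{ahk} S. Arora, W. Hu and P. Kothari, An analysis of the t-SNE algorithm for data visualization, \textit{Conference on Learning Theory}, 2018.

\bibitem[Belkina et al.(2019)]{belkina} A. Belkina, C. Ciccolella, R. Anno, R. Halpert, J. Spidlen and J. Snyder-Cappione, Automated optimized parameters for T-distributed stochastic neighbor embedding improve visualization and analysis of large datasets, \textit{Nature Communications} 10 (2019), 5415.

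\bibitem[Bergam et al.(2025)]{bsv} N. Bergam, S. Snoeck and N. Verma, t-SNE exaggerates clusters, provably, arXiv:2510.07746.

\bibitem[Cai and Ma(2022)]{cm} T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing high-dimensional clustered data, \textit{J. Mach. Learn. Res.} 23 (2022).

\bibitem[De Sa et al.(2017)]{desa} C. De Sa, B. He, I. Mitliagkas, C. R\'e and P. Xu, Accelerated stochastic power iteration, arXiv:1707.02670.

\bibitem[Devroye et al.(1996)]{dgl} L. Devroye, L. Gy\"orfi and G. Lugosi, \textit{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.

\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, Generalization in adaptive data analysis and holdout reuse, \textit{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Finner(1992)]{finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \textit{Ann. Probab.} 20 (1992), 1893--1901.

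\bibitem[Friedman(2008)]{friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \textit{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem[Gavinsky et al.(2015)]{glss} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, A tail bound for read-$k$ families of functions, \textit{Random Structures Algorithms} 47 (2015), 99--108.

\bibitem[Haridas and Murray(2026)]{hm} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE energy, arXiv:2609.04379.

\bibitem[Jeong and Wu(2024)]{jw} S. Jeong and H.-T. Wu, Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold, arXiv:2401.17675.

\bibitem[Kobak and Berens(2019)]{kb} D. Kobak and P. Berens, The art of using t-SNE for single-cell transcriptomics, \textit{Nature Communications} 10 (2019), 5416.

\bibitem[Kobak and Linderman(2021)]{kl} D. Kobak and G. Linderman, Initialization is critical for preserving global data structure in both t-SNE and UMAP, \textit{Nature Biotechnology} 39 (2021), 156--157.

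\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A. Kolmogorov and V. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \textit{Uspekhi Mat. Nauk} 14 (1959), 3--86.

\bibitem[Lacker et al.(2019)]{lrw} D. Lacker, K. Ramanan and R. Wu, Local weak convergence for sparse networks of interacting processes, arXiv:1904.02585.

\bibitem[Last and Penrose(2017)]{lastpenrose} G. Last and M. Penrose, \textit{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem[Li and Mossel(2026)]{lm} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295.

\bibitem[Linderman et al.(2019)]{fitsne} G. Linderman, M. Rachh, J. Hoskins, S. Steinerberger and Y. Kluger, Fast interpolation-based t-SNE for improved visualization of single-cell RNA-seq data, \textit{Nature Methods} 16 (2019), 243--245.

\bibitem[Linderman and Steinerberger(2017)]{ls} G. Linderman and S. Steinerberger, Clustering with t-SNE, provably, arXiv:1706.02582; \textit{SIAM J. Math. Data Sci.} 1 (2019), 313--332.

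\bibitem[Linial(1992)]{linial} N. Linial, Locality in distributed graph algorithms, \textit{SIAM J. Comput.} 21 (1992), 193--201.

\bibitem[Lubetzky and Peres(2016)]{lp} E. Lubetzky and Y. Peres, Cutoff on all Ramanujan graphs, \textit{Geom. Funct. Anal.} 26 (2016), 1190--1216.

\bibitem[van der Maaten(2014)]{vdm} L. van der Maaten, Accelerating t-SNE using tree-based algorithms, \textit{J. Mach. Learn. Res.} 15 (2014), 3221--3245.

\bibitem[van der Maaten and Hinton(2008)]{mh} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, \textit{J. Mach. Learn. Res.} 9 (2008), 2579--2605.

\bibitem[Oliveira et al.(2018)]{ors} R. Oliveira, G. Reis and L. Stolerman, Interacting diffusions on sparse graphs: hydrodynamics from local weak limits, arXiv:1812.11924.

\bibitem[Polyak(1964)]{polyak} B. Polyak, Some methods of speeding up the convergence of iteration methods, \textit{USSR Comput. Math. Math. Phys.} 4 (1964), 1--17.

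\bibitem[Scaman et al.(2017)]{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, \textit{International Conference on Machine Learning}, 2017.

\end{thebibliography}

\end{document}
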